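\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fD}{f_{\mathcal D}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ov}{\overline}

\title{Random Initialization Can Fail for\\ Nonlinear Inductive Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonlinear inductive matrix completion predicts a rating as the inner product of two one-layer networks, one applied to the user's features and one to the item's. Zhong, Song, Jain and Dhillon proved that gradient descent recovers such a model from a good starting point, and asked what happens from a random one. We show that their guarantee does not extend to random initialization. For every $\delta>0$ we construct a full-rank tanh model with two hidden units on which gradient descent, started from standard Gaussian weights, fails with probability at least $1-\delta$. The same model works in every large dimension, with Gaussian features, noiseless ratings, and either polynomially or infinitely many samples. The result extends to every larger width, and to sigmoid from width three when the standard initialization is multiplied by a small constant. The cause is specific to models with two networks: gradient descent approximately finds the user units and the item units, but pairs them in order of their norms, and it cannot undo this pairing. We also show, for sigmoid, tanh and ReLU, that a model with $k$ units and condition number polynomial in $k$ can have a spurious local minimum for each of the $k!-1$ wrong pairings.
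\end{abstract}

\section{Introduction}
A recommendation system usually has features for its users and items as well as a set of ratings. Inductive matrix completion (IMC) \cite{JD13} uses them by mapping both feature vectors linearly into $\R^k$ and taking an inner product. Zhong, Song, Jain and Dhillon \cite{ZSJD18} studied the nonlinear version (NIMC), in which the rating of item $y$ by user $x$ is $\phi(U^{*\top}x)^\top\phi(V^{*\top}y)$ for an activation function $\phi$.

Their theory is local. For Gaussian features, the Hessian of the squared loss is positive definite near $(U^*,V^*)$, and for sigmoid and tanh gradient descent converges linearly there. For sigmoid, a tensor method supplies the starting point. Their experiments, however, start from random weights and recover the model once there are enough samples. They single out the analysis of this random initialization as a question of interest. There is reason to hope for a positive answer, since linear IMC has no spurious local minima \cite{ZN22}.

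In this paper we give a negative answer. To learn a NIMC model, one must find the $k$ user units, find the $k$ item units, and decide which user unit multiplies which item unit. The last task has no counterpart in a one-hidden-layer network. When the units are steep and nearly parallel, the loss is to leading order a sum of two terms, one for each network, and the pairing enters only at the next order. A wrong pairing is then cheap to keep and expensive to change. This yields $k!-1$ spurious local minima that are not related by symmetry.

Spurious minima need not attract a randomly initialized algorithm, so our main result follows the whole trajectory. We show that gradient descent passes close to a saddle point, and that the two networks leave it in the same random direction. From then on they nearly agree, and the unit that is steepest in one network is also steepest in the other. If the ground truth pairs its units differently, gradient descent is trapped. The probability of this event can be made arbitrarily close to one without increasing the width.

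\subsection{Related work}
{\em Collaborative filtering}: Ghassemi, Sarwate and Goela \cite{GSG18} ruled out spurious local minima for a regularized form of linear IMC, and Zilber and Nadler \cite{ZN22} did so without regularization. See \cite{YM26} for recent sample complexity bounds. For the nonlinear model, Na et al.\ \cite{NLYWK20} extended the local analysis of \cite{ZSJD18} to exponential family observations, and they too recommend random initialization in practice. We know of no earlier proof that NIMC has mispaired local minima or that randomly initialized gradient descent fails on it.

{\em Neural networks}: For one-hidden-layer ReLU networks with Gaussian inputs, spurious minima were established by Safran and Shamir \cite{SS18} and studied further in \cite{AF21,ZGBL26}. These theorems describe the landscape; the chance of reaching such a minimum is measured experimentally in \cite{SS18}. The closest results on trajectories are the following. Du et al.\ \cite{DLTPS18} show that a convolutional model reaches a spurious minimum with constant probability, and that restarts fix this. Jin et al.\ \cite{JZBWJ16} show that EM for Gaussian mixtures fails with probability tending to one as the number of components grows. Holzm\"uller and Steinwart \cite{HS20} prove that training wide ReLU networks is inconsistent for certain data distributions. Our example is realizable, has Gaussian inputs, and needs only two units.

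Three ingredients of our proof come from earlier work. The form of the Hessian at a point with identical units goes back to Fukumizu and Amari \cite{FA00}. Lemma~\ref{lem:sort} is a variation-diminishing argument in the sense of Karlin \cite{K68}; Fan et al.\ \cite{FSWW20} prove a related statement for Gaussian mixtures over a permutation orbit. The view of gradient descent near a saddle as a power method is familiar from matrix recovery \cite{SS21}.

{\bf Notations.} Coordinates of $\R^d$ are numbered from $0$, with basis $e_0,\dots,e_{d-1}$. We write $\|\cdot\|$ for the Euclidean norm of vectors and parameters, the operator norm of linear maps, and the Gaussian $L^2$ norm of functions. The symbols $\lesssim,\gtrsim$ hide absolute constants. The positive constants $c,C$, and those in $O(\cdot)$, may depend on $k$ and on parameters fixed earlier. They never depend on the dimension, the step size, the initial variance or the sample sizes.

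{\bf Roadmap.} Section~\ref{sec:form} defines the model and the algorithm, and Section~\ref{sec:main} states the two theorems. The appendix contains a proof sketch followed by complete proofs.

\section{Problem Formulation}\label{sec:form}
We use the model of \cite{ZSJD18}. For $W=(U,V)$, where $U,V\in\R^{d\times k}$ have columns $u_i,v_i$, let
\[
F_W(x,y)=\sum_{i=1}^k\phi(u_i^\top x)\,\phi(v_i^\top y).
\]
The ratings are $A=F_{W^*}$ for a ground truth $W^*=(U^*,V^*)$. The features of $n_1$ users and $n_2$ items are drawn independently from $\cN(0,I_d)$. The observed pairs $\Omega$ are then drawn uniformly with replacement from the $n_1n_2$ possible ones. Put $N=\min\{n_1,n_2,|\Omega|\}$. The empirical and population risks are
\[
f_\Omega(W)=\frac1{2|\Omega|}\sum_{(x,y)\in\Omega}\big(F_W(x,y)-A(x,y)\big)^2,
\qquad \fD(W)=\frac12\|F_W-A\|^2 .
\]
Both vanish at $W^*$, so a local minimum is {\em spurious} exactly when its value is positive. For $f\in\{f_\Omega,\fD\}$, randomly initialized gradient descent is
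\begin{equation}\label{eq:gd}
W_{t+1}=W_t-\eta\nabla f(W_t),\qquad\text{the entries of $W_0$ being i.i.d.\ }\cN(0,\sigma^2).
\end{equation}
The standard choice is $\sigma^2=1/d$.

\begin{theorem}[Informal]
There is a full-rank tanh model with $k=2$ such that, in every large dimension and however many ratings are collected beyond a polynomial number, gradient descent with standard initialization and a small constant step size fails to recover it with probability at least $0.99$.
\end{theorem}

\section{Main Results}\label{sec:main}
\subsection{Mispaired Local Minima for Sigmoid, Tanh and ReLU}
For $a\in\R^d$ let $|a|_R^2=a_0^2/R^2+\sum_{l\ge1}a_l^2$.

\begin{theorem}[Every Pairing Gives a Local Minimum]\label{thm:minima}
Let $\phi$ be sigmoid, tanh or ReLU, and let $d>k\ge2$. Let $R=C_0k^4$ for a large absolute constant $C_0$, and let $u_i^*=v_i^*=Re_0+e_i$ for $i\in[k]$. For every permutation $\pi\ne\mathrm{id}$ of $[k]$, the risk $\fD$ has a spurious local minimum with
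\[
|u_i-u_i^*|_R\le\tfrac14,\qquad |v_i-v^*_{\pi(i)}|_R\le\tfrac14\qquad\text{for all }i\in[k].
\]
If $N\ge C(k,\delta)\,d\log d$, then with probability at least $1-\delta$ the same holds for $f_\Omega$.
\end{theorem}

{\bf Remark.} Here $U^{*\top}U^*=I+R^2\mathbf 1\mathbf 1^\top$. Thus $\sigma_k(U^*)=\sigma_k(V^*)=1$, as in \cite{ZSJD18}, and the condition number is $\lesssim k^{4.5}$. The sample size includes the regime $N\approx d\log^2d$ of their theorems. No two of these minima differ by a relabeling of the units. For ReLU they are local minima both with and without the constraint of \cite{ZSJD18} that fixes the first row of $U$.

\subsection{Failure of Random Initialization}
\begin{theorem}[Gradient Descent Learns the Wrong Pairing]\label{thm:main}
Consider either of the following cases:
\begin{itemize}
\item[(a)] $\phi$ is tanh, $k\ge2$, and $b>0$ is arbitrary;
\item[(b)] $\phi$ is sigmoid, $k\ge3$, and $b=b(k)>0$ is a small enough constant.
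\end{itemize}
There is $c=c(k)>0$ with the following property. For every $\delta>0$ there are a constant $C$ and a nonempty open set of pairs of invertible $k\times k$ matrices such that, if $W^*$ is any of these pairs padded with zero rows to any dimension $d\ge2k$, and
\[
0<\sigma\le\min\{b/\sqrt d,\,1/C\},\qquad 0<\eta\le1/C,\qquad N\ge(d/\sigma)^C,
\]
then with probability at least $1-\delta$ the iterates \eqref{eq:gd} for $f_\Omega$ satisfy
\[
\fD(W_t)\ge c\qquad\text{for all }t\ge C\eta^{-1}\log(1/\sigma).
\]
The same holds for gradient descent on $\fD$.
\end{theorem}

{\bf Remark.} Case (a) with $b=1$ and $d\ge C^2$ covers the standard initialization, and both cases cover arbitrarily small initialization. Since $\delta$ is arbitrary, no number of restarts that depends only on $k$ gives a recovery guarantee. The ground truth is any small perturbation of
\begin{equation}\label{eq:flat}
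u_j^\flat=R\rho_je_0,\qquad v_j^\flat=R\rho_{\pi(j)}e_0,\qquad \rho_j=1+\gamma j,\qquad \pi=(1\ 2),
\end{equation}
where $\gamma$ is a small constant and $R$ a large one. Up to symmetry, the iterates end in a neighborhood of $u_j=v_j=R\rho_je_0$.

{\bf Remark.} The ground truth does not depend on $d$, so its condition number is a constant. This constant grows as $\delta\to0$, and we give no explicit value for it or for $c$. Also $\sigma_k(U^*)$ is a small constant, whereas \cite{ZSJD18} normalize it to $1$. If $V^*$ is taken to be $U^*$ with two columns exchanged, their normalization can be restored by rescaling the Gaussian features. Unlike Theorem~\ref{thm:minima}, Theorem~\ref{thm:main} is not proved with unit feature variance and $\sigma_k=1$ simultaneously.

\section{Conclusion}
The local guarantees for NIMC cannot be made global. The absence of spurious minima in linear IMC does not survive any of the three activations, and for the smooth ones a random start cannot in general replace a careful initialization. The obstacle is the pairing between the two networks. Our analysis of trajectories does not cover ReLU, sigmoid with $k=2$ or with large initial weights, or algorithms that add noise or extra units.

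\begin{thebibliography}{NLYWK20}\small
\bibitem[AF21]{AF21} Y. Arjevani and M. Field. Analytic study of families of spurious minima in two-layer ReLU neural networks: a tale of symmetry II. arXiv:2107.10370, 2021.
\bibitem[DLT+18]{DLTPS18} S. Du, J. Lee, Y. Tian, B. P\'oczos and A. Singh. Gradient descent learns one-hidden-layer CNN: don't be afraid of spurious local minima. ICML, 2018.
\bibitem[FA00]{FA00} K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. Neural Networks 13, 2000.
\bibitem[FSWW20]{FSWW20} Z. Fan, Y. Sun, T. Wang and Y. Wu. Likelihood landscape and maximum likelihood estimation for the discrete orbit recovery model. arXiv:2004.00041, 2020.
\bibitem[GSG18]{GSG18} M. Ghassemi, A. Sarwate and N. Goela. Global optimality in inductive matrix completion. ICASSP, 2018.
\bibitem[HS20]{HS20} D. Holzm\"uller and I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. arXiv:2002.04861, 2020.
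\bibitem[JD13]{JD13} P. Jain and I. Dhillon. Provable inductive matrix completion. arXiv:1306.0626, 2013.
\bibitem[JZB+16]{JZBWJ16} C. Jin, Y. Zhang, S. Balakrishnan, M. Wainwright and M. Jordan. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. NeurIPS, 2016.
\bibitem[Kar68]{K68} S. Karlin. {\em Total Positivity}. Stanford University Press, 1968.
\bibitem[Loj84]{L84} S. {\L}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. Seminari di Geometria 1982--1983, Bologna, 1984.
\bibitem[NLY+20]{NLYWK20} S. Na, Y. Luo, Z. Yang, Z. Wang and M. Kolar. Semiparametric nonlinear bipartite graph representation learning with provable guarantees. arXiv:2003.01013, 2020.
\bibitem[SS18]{SS18} I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. ICML, 2018.
\bibitem[SS21]{SS21} D. St\"oger and M. Soltanolkotabi. Small random initialization is akin to spectral learning. NeurIPS, 2021.
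\bibitem[YM26]{YM26} Y. Yang and C. Ma. Sample-efficient inductive matrix completion with noise and inexact side-information. arXiv:2605.17189, 2026.
\bibitem[ZGBL26]{ZGBL26} J. P. Zimmermann, M. Grillo, A. Balakin and G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.
\bibitem[ZN22]{ZN22} P. Zilber and B. Nadler. Inductive matrix completion: no bad local minima and a fast algorithm. arXiv:2201.13052, 2022.
\bibitem[ZSJD18]{ZSJD18} K. Zhong, Z. Song, P. Jain and I. Dhillon. Nonlinear inductive matrix completion based on one-layer neural networks. arXiv:1805.10477, 2018.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Preliminaries}
Write $p_u(x)=\phi(u^\top x)$ and $p_0=p_{Re_0}$, so that $F_W=\sum_ip_{u_i}\otimes p_{v_i}$. For sigmoid and tanh put $\psi=\phi-\phi(0)$, which is $\frac12\tanh(z/2)$ and $\tanh z$ respectively. In both cases $\psi$ is odd and $\psi''=-2\psi\psi'$. For these activations, the map $W\mapsto F_W\in L^2$ and its first three derivatives are bounded by a constant $C(k)$. The same therefore holds for $\fD$.

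If the true columns lie in a subspace $L$, then $\fD$ is invariant under orthogonal maps of $L^\perp$, applied separately to $U$ and $V$. Every value of $\fD$ is thus attained in dimension at most $\dim L+k$. This is why the compactness arguments below give constants independent of $d$.

\begin{fact}\label{fac:layer}
Let $\phi$ be sigmoid or tanh, and let $u=Rse_0+w$ with $s\ge1/2$, $w\perp e_0$ and $\|w\|\le2$. Then $|p_u(x)-p_0(x)|\le4e^{-R|x_0|/2+|w^\top x|}$. In particular $\E|p_u-p_0|\lesssim1/R$ and $\|p_u-p_0\|^2\lesssim1/R$.
\end{fact}
\begin{proof}
Use $|\phi(z)-\phi(\pm\infty)|\le2e^{\mp z}$, with the sign of $x_0$.
\end{proof}

\begin{fact}\label{fac:indep}
For sigmoid and tanh, each of the families $\{\psi'(t\,\cdot)\}_{t>0}$, $\{\psi(t\,\cdot)\}_{t>0}$ and $\{\phi(t\,\cdot)\}_{t>0}$ is linearly independent.
\end{fact}
\begin{proof}
The functions in the first family decay at distinct exponential rates. For the others, differentiate.
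\end{proof}

\begin{lemma}\label{lem:conc}
Fix $\delta>0$ and a ball of constant radius around the origin that contains $W^*$. Each of the following holds with probability at least $1-\delta$.
\begin{itemize}
\item[(I)] For all three activations, constant $\epsilon>0$ and $N\ge Cd\log d$: $f_\Omega\ge\fD-\epsilon$ on the ball, and $f_\Omega\le\fD+\epsilon$ at $k!$ prescribed points of it.
\item[(II)] For sigmoid and tanh, $\epsilon\in(0,1)$ and $N\ge(d/\epsilon)^C$: the values, gradients and Hessians of $f_\Omega$ and $\fD$ differ by at most $\epsilon$ on the ball.
\end{itemize}
\end{lemma}
\begin{proof}
If $|h(x,y)|\le M$, the mean of $h$ over $\Omega$ is within $\epsilon$ of $\E h$ except with probability $4\exp(-cN\epsilon^2/M^2)$. This follows from McDiarmid's inequality for the features and then Hoeffding's inequality for $\Omega$.

Let $h$ range over the functions $\frac12(F_W-A)^2$ and, in case (II), also over their first and second derivatives in unit directions. Then $|h|$ and its Lipschitz constant in these $O(d)$ parameters are at most $\ov h=C(1+\|x\|+\|y\|)^4$. The population mean of $\ov h^2$ is $O(d^4)$. By Markov's inequality so is its empirical mean, with probability $1-\delta/3$. A net of mesh $c\epsilon/d^2$ now shows that, after clipping to $[-M,M]$, all empirical and population means agree to within $\epsilon/2$ once $N\ge CM^2\epsilon^{-2}d\log(d/\epsilon)$.

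In case (II), clipping changes either mean by $O(d^4/M)$, so take $M=Cd^4/\epsilon$. In case (I), $h\ge0$ and $\E h^2\le C$. Clipping can only lower the empirical mean, and it lowers the population mean by at most $C/M$, so a constant $M$ suffices. At the prescribed points use Chebyshev's inequality with $\operatorname{Var}f_\Omega(W)\le3\E h^2/N$.
\end{proof}

\section{Proof Sketch}
Both constructions use weights close to the direction $e_0$ and of norm about $R$. For sigmoid and tanh, such units differ only in a layer of width about $1/R$ around $x_0=0$. An error in the set of user units is visible whenever $x$ lies in this layer, so it costs order $1/R$. An error in the pairing is visible only when both $x$ and $y$ lie in it, so it costs order $1/R^2$. Appendix~\ref{app:minima} makes this quantitative, includes ReLU, and proves Theorem~\ref{thm:minima}.

The proof of Theorem~\ref{thm:main} has three steps. 1) For the ground truth \eqref{eq:flat}, the subspace $\cZ=\{u_i=v_i\in\R e_0\text{ for all }i\}$ is invariant, and it contains a saddle whose most unstable directions lie in $\cZ$ (Appendix~\ref{app:saddle}). 2) Gradient flow from a generic point of $\cZ$ near the saddle enters a mispaired trap (Appendices~\ref{app:trap}, \ref{app:line} and \ref{app:flow}). 3) Randomly initialized gradient descent approaches the saddle and leaves it along a generic most unstable direction. This persists when the ground truth is perturbed to full rank (Appendix~\ref{app:random}).

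\section{Mispaired Local Minima}\label{app:minima}
Put $\xi=Rx_0$, and let $\|\cdot\|_0$ be the $L^2$ norm when $\xi$ is uniform on $[-1,1]$ and $x_1,\dots,x_{d-1}$ are independent standard Gaussians. Restricting to $|x_0|\le1/R$ gives
\begin{equation}\label{eq:restrict}
\|h\|\gtrsim R^{-1/2}\|h\|_0 .
\end{equation}
Let $z_i=u_i^{*\top}x=\xi+x_i$. For $a=(a_1,\dots,a_k)\in(\R^d)^k$ let $|a|_R^2=\sum_i|a_i|_R^2$.

\begin{lemma}\label{lem:riesz}
Let $a\in(\R^d)^k$ and $t\in\R^k$. For ReLU, assume that $t=0$ or that $a_{i0}=0$ for all $i$. Then
\[
\Big\|\sum_i\big(\phi'(z_i)\,a_i^\top x+t_i\phi(z_i)\big)\Big\|_0\gtrsim|a|_R .
\]
\end{lemma}
\begin{proof}
Call the sum $h$. Let $Q_i$ be the orthogonal projection onto Hermite degrees at least $2$ in $x_i$, with the other variables held fixed. The $j$-th summand is affine in $x_i$ for $j\ne i$. So, with $\alpha_i=a_{i0}/R$,
\[
Q_ih=Q_i\big[(\alpha_i\xi+a_{ii}x_i)\phi'(z_i)+t_i\phi(z_i)\big]+Q_i[\phi'(z_i)]\sum_{l\ne0,i}a_{il}x_l .
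\]
This function is affine in each $x_j$ with $j\ne0,i$. Hence the $Q_ih$ are mutually orthogonal, and Bessel's inequality gives $\|h\|_0^2\ge\sum_i\|Q_ih\|_0^2$. The two displayed terms are also orthogonal, and $Q_i[\phi'(z_i)]\ne0$.

It remains to show that the first term has norm $\gtrsim\|(\alpha_i,a_{ii},t_i)\|$. It is a linear function of this triple that does not depend on $k,d,R$, so it suffices to show that it vanishes only at zero. Suppose that the bracket is affine in $x_i$ for almost every $\xi$. For sigmoid and tanh it is bounded, hence constant in $x_i$. Its limits as $x_i\to\pm\infty$ give $t_i=0$, and then $\alpha_i=a_{ii}=0$. For ReLU it vanishes for $z_i<0$, hence everywhere. This gives $\alpha_i=a_{ii}=-t_i$, and all three are zero by the assumption.
\end{proof}

\begin{lemma}\label{lem:taylor}
If $|a_i|_R\le1$, then $\|\phi(z_i+a_i^\top x)-\phi(z_i)-\phi'(z_i)a_i^\top x\|_0\lesssim|a_i|_R^{4/3}$.
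\end{lemma}
\begin{proof}
Put $\ell=a_i^\top x$. Every fixed moment norm of $\ell$ is $\lesssim|a_i|_R$. For sigmoid and tanh the remainder is at most $\ell^2$. For ReLU it is at most $|\ell|\mathbf 1_{|z_i|\le|\ell|}\le|\ell|^{4/3}|z_i|^{-1/3}$. Apply H\"older's inequality with exponents $4$ and $4/3$ to its square, noting that $\E|z_i|^{-8/9}\lesssim1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minima}]
Let $r=c_0/k\le1/4$ for a small absolute constant $c_0$. Let $\cB_\pi$ consist of the points
\[
u_i=u_i^*+a_i,\qquad v_i=v^*_{\pi(i)}+a_i',\qquad |a|_R+|a'|_R\le r .
\]
For ReLU we work in the affine space where $a_{i0}=0$ for all $i$. Let $\omega=\|p_0\|$. It equals $R/\sqrt2$ for ReLU and is of order one otherwise. We first show that on $\cB_\pi$
\begin{equation}\label{eq:growth}
\|F_W-A\|\gtrsim\omega R^{-1/2}(|a|_R+|a'|_R).
\end{equation}

Put $m(u)=\langle p_u,p_0\rangle/\omega^2$ and $m^*=m(u_i^*)$, which does not depend on $i$. Every column $u$ of a point of $\cB_\pi$ has $\|p_u-p_0\|\le\omega/2$. This follows from Fact~\ref{fac:layer}, or for ReLU from $\|p_u-p_0\|\le1+R/4$. So $m(u)\in[1/2,3/2]$. Integrating $F_W-A$ against $p_0(y)$ and using \eqref{eq:restrict}, we get
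\[
\|F_W-A\|\gtrsim\omega R^{-1/2}\Big\|\sum_i\big(m(v_i)\phi(z_i+a_i^\top x)-m^*\phi(z_i)\big)\Big\|_0 .
\]
Linearize each term. By Lemma~\ref{lem:taylor} the total error is $\lesssim\sum_i|a_i|_R^{4/3}\le(kr)^{1/3}|a|_R$. By Lemma~\ref{lem:riesz}, applied to the vectors $m(v_i)a_i$ and $t_i=m(v_i)-m^*$, the linear part has norm $\gtrsim|a|_R$. For small $c_0$ this gives $\|F_W-A\|\gtrsim\omega R^{-1/2}|a|_R$.

For sigmoid and tanh, exchanging $x$ and $y$ gives the same bound with $a'$. For ReLU, the coefficients after this exchange satisfy $|m(u_i)-m^*|\lesssim|a_i|_R/R$, because $a_{i0}=0$. We drop these terms, at a cost $\lesssim\sqrt k\,|a|_R/R\le|a|_R$ in $\|\cdot\|_0$, and use Lemma~\ref{lem:riesz} with $t=0$. The cost is absorbed by the bound already proved. This establishes \eqref{eq:growth}.

At the center of $\cB_\pi$, writing $p_i=p_{u_i^*}$,
\[
F_W-A=\sum_ip_i\otimes(p_{\pi(i)}-p_i)=\sum_i(p_i-p_0)\otimes(p_{\pi(i)}-p_i).
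\]
For all three activations $\|p_i-p_0\|^2\lesssim\omega/R$, so the norm at the center is $\lesssim k\omega/R$. On the boundary it is $\gtrsim\omega R^{-1/2}c_0/k$ by \eqref{eq:growth}. For $R=C_0k^4$ the boundary value is at least twice the central one. Hence the minimum of $\fD$ over $\cB_\pi$ is attained in the interior.

By \eqref{eq:growth}, $\fD$ can vanish in $\cB_\pi$ only at the center. The $p_i$ are linearly independent, since only $p_i$ depends on $x_i$. So $\fD$ does not vanish at the center when $\pi\ne\mathrm{id}$, and by compactness $\fD\ge c(k)>0$ on $\cB_\pi$. Lemma~\ref{lem:conc}(I) transfers this positivity, and the gap between boundary and center, to $f_\Omega$.

Finally, for ReLU, any point near the minimizer can be moved into our affine space by rescalings $(u_i,v_i)\mapsto(\lambda_iu_i,v_i/\lambda_i)$ with $\lambda_i$ near $1$. These do not change $F_W$. So the minimizer is also an unconstrained local minimum.
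\end{proof}

\section{Gradient Flow for the Rank-One Ground Truth}\label{app:rankone}
From now on $\phi$ and $k$ are as in Theorem~\ref{thm:main}. Let $f_0$ be the population risk for the ground truth $W^\flat$ in \eqref{eq:flat}. ``The flow'' means $\dot W=-\nabla f_0(W)$. We first fix the interval $I$ of Lemma~\ref{lem:sort}, then take $\gamma$ small enough, and then take $R$ large enough. All three depend only on $k$ and $\phi$. Integrals without limits are over $\R$.

For $g\sim\cN(0,1)$ define
\[
K(z,t)=\E[\phi(zg)\phi(tg)],\qquad K_1(z,t)=\partial_zK(z,t)=\E[g\psi'(zg)\psi(tg)].
\]
For $z,t\ge0$ both are nonnegative, $K$ is nondecreasing in $t$, and $K_1$ is strictly increasing in $t$. Let $c_*$ be the standard Gaussian density at $0$, and let $\alpha=c_*\lim_{z,t\to\infty}K(z,t)>0$.

\subsection{The trap}\label{app:trap}
Write $u_i=Rs_ie_0+w_i$ and $v_i=Rs_i'e_0+w_i'$ with $w_i,w_i'\perp e_0$. Consider the box
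\[
|s_i-\rho_i|\le\gamma/4,\quad|s_i'-\rho_i|\le\gamma/4,\quad\|w_i\|\le1,\quad\|w_i'\|\le1\qquad(i\in[k]).
\]
Let $\cB$ be the union of its images under permutations of the pairs $(u_i,v_i)$ and, for tanh, under sign changes of these pairs. The images are disjoint, and $f_0$ is invariant under these maps. Define
\[
\cE(s,w)=\E_x\int\Big(\sum_j\psi(\rho_j\xi)-\sum_i\psi(s_i\xi+w_i^\top x)\Big)^2d\xi .
\]

\begin{lemma}\label{lem:trap}
As $R\to\infty$, uniformly over $s,s'\in[1/2,2]^k$ and $\|w_i\|,\|w_i'\|\le1$,
\begin{equation}\label{eq:decouple}
2Rf_0(W)\to\alpha\big(\cE(s,w)+\cE(s',w')\big).
\end{equation}
There is $c_\gamma>0$ such that for large $R$ we have $f_0\ge3\tau$ on $\partial\cB$, where $\tau=c_\gamma/R$. Moreover, $f_0$ is bounded below on $\cB$ by a positive constant.
\end{lemma}
\begin{proof}
Let $P=\sum_ip_{u_i}$, $P'=\sum_ip_{v_i}$ and $P^\flat=\sum_jp_{R\rho_je_0}$. Expand each factor around $p_0$. By Fact~\ref{fac:layer},
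\[
F_W-F_{W^\flat}=(P-P^\flat)\otimes p_0+p_0\otimes(P'-P^\flat)+O(1/R)\quad\text{in }L^2 .
\]
The two main terms have norm $O(R^{-1/2})$ and inner product $O(R^{-2})$. Substituting $\xi=Rx_0$ and using the pointwise bound in Fact~\ref{fac:layer} gives $R\|P-P^\flat\|^2\to c_*\cE(s,w)$ uniformly. This proves \eqref{eq:decouple}.

Suppose $\cE(s,w)=0$ in the box. The integrand then vanishes identically. Setting $x=0$ gives $s=\rho$ by Fact~\ref{fac:indep}. Differentiating in $x$ at $0$ gives $\sum_i\psi'(\rho_i\xi)w_i=0$, so $w=0$. By compactness, the limit in \eqref{eq:decouple} is bounded away from zero on the boundary of the box.

Suppose $f_0(W)=0$ in the box. Restrict $x$ and $y$ to $\R e_0$. By Fact~\ref{fac:indep}, the pairs $(s_i,s_i')$ are the pairs $(\rho_j,\rho_{\pi(j)})$ in some order. This is impossible, since $|s_i-s_i'|\le\gamma/2<|\rho_1-\rho_2|$. Compactness gives the last claim.
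\end{proof}

Let $\cO=\{W\in\cB:f_0(W)<\tau\}$. This set is open, and the flow cannot leave it.

\subsection{A one-dimensional problem}\label{app:line}
Let $\cZ=\{W:u_i=v_i=z_ie_0\}$, with coordinates $z\in\R^k$. It is invariant under the flow, because $f_0$ is invariant under reflections of $e_0^\perp$ and, as $\pi$ is an involution, under exchanging $U$ and $V$. On $\cZ$ the flow is $\dot z_i=\Phi_z(z_i)$, where
\[
\Phi_z(t)=\sum_jK_1(t,R\rho_j)K(t,R\rho_{\pi(j)})-\sum_jK_1(t,z_j)K(t,z_j).
\]
Substitute $\xi=Rg$. As $R\to\infty$,
\begin{equation}\label{eq:limit}
R^2\Phi_{Rs}(Rt)\to\alpha\Psi_s(t),\qquad
\Psi_s(t)=\int r_s(\xi)\,\xi\psi'(t\xi)\,d\xi,\qquad
r_s(\xi)=\sum_j\big(\psi(\rho_j\xi)-\psi(s_j\xi)\big).
\end{equation}
The convergence holds together with the derivative in $t$, uniformly for $(s,t)$ in compact subsets of $(0,\infty)^{k+1}$.

\begin{lemma}\label{lem:sort}
There is a closed interval $I\subset[1/2,2]$, with $1$ in its interior, for which the following holds. Let $s,\rho\in I^k$. Suppose that $\Psi_s(s_i)=0$ for all $i$, and that $\Psi_s'(s_i)\le0$ whenever $s_i=s_j$ for some $j\ne i$. Then $s$ is a permutation of $\rho$.
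\end{lemma}
\begin{proof}
Let $G(z,t)=\int\xi^2\psi'(z\xi)\psi'(t\xi)\,d\xi$. For $n\le k$, consider the $n\times n$ matrix of divided differences $G[z_0,\dots,z_l;t_0,\dots,t_m]$, $0\le l,m<n$. When all nodes equal $1$, it is the Gram matrix of the functions $\xi^{l+1}\psi^{(l+1)}(\xi)/l!$. These are linearly independent, since each ratio $\psi^{(l+1)}/\psi'$ has a nonzero limit at $+\infty$. By continuity, the determinant is positive for all nodes in a short interval $I$ around $1$. Undoing the divided differences multiplies it by positive factors, and gives:

\smallskip\noindent
$(*)$ Let $t_0<\dots<t_{n-1}$ and $z_0\le\dots\le z_{n-1}$ lie in $I$, with no three $z_l$ equal. Form the matrix whose $l$-th row is $(\partial_zG(z_l,t_m))_m$ if $z_l=z_{l-1}$, and $(G(z_l,t_m))_m$ otherwise. Its determinant is positive.
\smallskip

Sort $s$ and $\rho$ increasingly and suppose $s\ne\rho$. We have $\Psi_s(z)=\sum_i\int_{s_i}^{\rho_i}G(z,t)\,dt$. Discard the indices with $s_i=\rho_i$. Split the rest into maximal runs $m=0,\dots,n-1$ on which $\rho_i-s_i$ has a constant sign $\varepsilon_m=(-1)^m\varepsilon_0$. Let $i$ lie in one run and $j$ in the next. If the signs are $(+,-)$, then $s_i<\rho_i\le\rho_j<s_j$. If they are $(-,+)$, then $\rho_i<s_i\le s_j<\rho_j$. Hence
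\[
\Psi_s=\sum_m\varepsilon_m\Psi^m,\qquad\Psi^m(z)=\int G(z,t)\,d\nu_m(t),
\]
where the $\nu_m$ are nonzero positive measures with densities, each supported to the left of the next.

From run $l$ pick one index $i$ and set $z_l=s_i$. By the inequalities above, $z_l=z_{l-1}$ is possible only if $\varepsilon_l=+1$, so no three $z_l$ are equal. Let $J$ be the set of $l$ with $z_l=z_{l-1}$. Put $D_{lm}=(\Psi^m)'(z_l)$ for $l\in J$, and $D_{lm}=\Psi^m(z_l)$ otherwise. Integrating $(*)$ gives $\det D>0$. For $l\in J$ it also gives $\det D^{(l)}>0$, where $D^{(l)}$ omits row $l$ and column $0$. The $l$-th entry of $D\varepsilon$ is $\Psi_s'(z_l)\le0$ for $l\in J$, and is zero otherwise. Cramer's rule for $\varepsilon_0$, multiplied by $\varepsilon_0$, now gives
\[
\det D=\sum_{l\in J}\varepsilon_l\,\Psi_s'(z_l)\det D^{(l)}\le0,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:single}
Let $\gamma=0$ and $s\in(0,\infty)^k$. If $\Psi_s(s_i)=0$ for all $i$, then $s=\mathbf 1$.
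\end{lemma}
\begin{proof}
Suppose $s\ne\mathbf 1$. If all $s_i$ are equal, then $\xi r_s(\xi)$ has a constant sign, so $\Psi_s$ has no zero. Otherwise, let $s_1\ne s_2$. For $t<t'$, the ratio $\psi'(t\xi)/\psi'(t'\xi)$ is strictly increasing in $\xi>0$, since its logarithmic derivative is $2t'\psi(t'\xi)-2t\psi(t\xi)$. Therefore
\[
\frac{r_s(\xi)}{\xi\psi'(\xi)}=\sum_i\int_{s_i}^1\frac{\psi'(t\xi)}{\psi'(\xi)}\,dt
\]
is strictly increasing, and $r_s$ changes sign at most once on $(0,\infty)$. The ratio $\psi'(s_1\xi)/\psi'(s_2\xi)$ is strictly monotone, so some linear combination of $\xi\psi'(s_1\xi)$ and $\xi\psi'(s_2\xi)$ has the same sign as $r_s$ everywhere. This contradicts $\Psi_s(s_1)=\Psi_s(s_2)=0$.
\end{proof}

\subsection{The saddle}\label{app:saddle}
We now define a critical point $W^\circ\in\cZ$. We write $H=-\nabla^2f_0(W^\circ)$, $\mu$ for its largest eigenvalue, $\cT$ for the corresponding eigenspace, and $\Pi$ for the orthogonal projection onto $\cT$.

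For tanh let $W^\circ=0$. The quadratic form of $H$ is $2\sum_iu_i^\top\E[F_{W^\flat}xy^\top]v_i$, and the matrix in it is a positive multiple of $e_0e_0^\top$. So $\mu>0$ and $\cT=\cZ$.

For sigmoid we need the Hessian at a point where all $k$ pairs equal the same $(u,v)$. For any ground truth, and for a direction $\Delta$ that moves pair $i$ by $\Delta_i\in\R^{2d}$, the chain rule gives
\begin{equation}\label{eq:split}
-\nabla^2\fD[\Delta,\Delta]=\sum_i\Delta_i^\top S\Delta_i-\Big(\sum_i\Delta_i\Big)^{\!\top}\Gamma\Big(\sum_i\Delta_i\Big).
\end{equation}
Here $S=\langle A-F_W,\nabla^2_{(u,v)}(p_u\otimes p_v)\rangle$, and $\Gamma\succeq0$ is the Gram matrix of the first derivatives of $p_u\otimes p_v$. The eigenvalues of $-\nabla^2\fD$ are thus those of $S$, each repeated $k-1$ times, and those of $S-k\Gamma$.

\begin{lemma}\label{lem:saddle}
For sigmoid and $k\ge3$, the flow from the origin converges to a point $W^\circ\in\cZ$ whose coordinates all equal $Rs^\circ$, with $s^\circ\in[\rho_1,\rho_k]$. At $W^\circ$ the top eigenvalue of $S$ is simple, $\mu>0$, and $\cT=\{z\in\cZ:\sum_iz_i=0\}$. Moreover, $H$ is negative definite on the subspace where $e_0^\top u_i$ and $e_0^\top v_i$ do not depend on $i$.
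\end{lemma}
\begin{proof}
From the origin, all coordinates keep a common value $z$. By the monotonicity of $K$ and $K_1$, we have $\dot z>0$ on $[0,R\rho_1]$ and $\dot z<0$ at $R\rho_k$. This gives the limit point.

By symmetry, $S$ and $\Gamma$ are block diagonal with respect to the plane spanned by $(e_0,0),(0,e_0)$ and its complement. On the plane $S=\left(\begin{smallmatrix}S_1&S_2\\S_2&S_1\end{smallmatrix}\right)$, and on the complement $S=S_\perp\mathrm{Id}$. By \eqref{eq:split}, all remaining claims follow from
\[
S_1>0,\qquad S_2>0,\qquad S_\perp<0,\qquad S-k\Gamma\prec0 .
\]
It suffices to check these along any sequence $R\to\infty$ on which $s^\circ$ has a limit $s$. Put $r=r_{s\mathbf 1}$ and $h(t)=\int\xi\psi'(s\xi)\psi(t\xi)\,d\xi$. By \eqref{eq:limit}, $r$ is orthogonal to $\xi\psi'(s\xi)$, which says that $h(s)$ is the average of the $h(\rho_j)$. The substitution $\xi=Rg$ gives
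\begin{gather*}
R^3S_1\to\alpha\int r(\xi)\,\xi^2\psi''(s\xi)\,d\xi,\qquad RS_\perp\to\alpha\int r(\xi)\,\psi''(s\xi)\,d\xi,\\
R^4S_2\to c_*^2\Big(\sum_jh(\rho_j)h(\rho_{\pi(j)})-kh(s)^2\Big).
\end{gather*}
The last bracket equals
\[
\sum_j\big(h(\rho_j)-h(s)\big)^2-\big(h(\rho_1)-h(\rho_2)\big)^2=h'(1)^2\gamma^2\Big(\frac{k(k^2-1)}{12}-1\Big)+O(\gamma^3).
\]
It is positive for $k\ge3$ and small $\gamma$, since $h'(1)\ge c$.

Let $\nu$ be the probability measure proportional to $\xi^2\psi'(s\xi)^2d\xi$. Put $X=\xi\psi(s\xi)$ and $m_2=\sum_j(\rho_j-s)^2\ge\gamma^2/2$. Taylor's formula, the identity $\psi''=-2\psi\psi'$ and the orthogonality of $r$ give
\[
r(\xi)=m_2\,\xi\psi'(s\xi)\,(\E_\nu X-X)+O(\gamma^3)\quad\text{in }L^2(\R).
\]
Up to a positive factor of order $\gamma^2$ and errors $O(\gamma^3)$, the limits of $R^3S_1$ and $RS_\perp$ are therefore
\[
\operatorname{Var}_\nu X\qquad\text{and}\qquad\operatorname{Cov}_\nu\big(X,\psi(s\xi)/\xi\big).
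\]
The first is positive. The second is negative, because $X$ increases strictly with $|\xi|$ and $\psi(s\xi)/\xi$ decreases strictly. Both bounds are uniform in $s\in I$. So $S_1>0>S_\perp$.

On the complement of the plane, $S-k\Gamma\preceq S_\perp\mathrm{Id}\prec0$. On the plane, $R^3\Gamma$ tends to $\alpha\int\xi^2\psi'(s\xi)^2d\xi$ times the identity, while the limit of $R^3S$ is $O(\gamma^2)$. So $S-k\Gamma\prec0$ there too.
\end{proof}

\subsection{From the saddle to the trap}\label{app:flow}
Call $z\in\cZ$ {\em generic} if its coordinates are distinct (sigmoid), or have distinct nonzero absolute values (tanh).

\begin{lemma}\label{lem:flow}
The flow from every generic point of $\cZ$ close enough to $W^\circ$ enters $\cO$.
\end{lemma}
\begin{proof}
{\bf Confinement for sigmoid.} When $\gamma=0$, the function $\cE(s,0)$ vanishes only at $s=\mathbf 1$, by Fact~\ref{fac:indep}. So for small $\gamma$, its minimum on the boundary of $I^k$ exceeds its maximum on $[\rho_1,\rho_k]^k$. By \eqref{eq:decouple}, for large $R$ a trajectory in $\cZ$ that starts near $W^\circ$ keeps $z/R$ in $I^k$.

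{\bf Confinement for tanh.} By the sign symmetry, assume that all $z_i>0$. For $z>0$ and $t\ge R$,
\[
\frac{K(z,t)}{K(z,\infty)}\ge1-\frac CR,\qquad
\frac{K_1(z,t)}{K_1(z,\infty)}\ge1-\frac{C(1+z)^2}{R^2},\qquad
\frac{K_1(z,z)}{K_1(z,\infty)}\le\frac34 .
\]
The first bound holds because $\psi(z|g|)$ and $\psi(t|g|)$ are positively correlated. The second follows from $K_1(z,\infty)\ge c(1+z)^{-2}$ and $\E[|g|(1-\psi(t|g|))]\le C/t^2$. The third ratio is the mean of $\psi(\xi)$ under the weight $\xi\psi'(\xi)e^{-\xi^2/2z^2}$ on $(0,\infty)$. Removing the decreasing Gaussian factor raises this mean, to $1/(2\ln2)<3/4$. Hence, for a small $c_1>0$, large $R$ and $z_i\le c_1R$,
\[
\frac{\Phi_z(z_i)}{K_1(z_i,\infty)K(z_i,\infty)}\ge k\Big(1-\frac CR\Big)\Big(1-\frac{C(1+z_i)^2}{R^2}\Big)-(k-1)-\frac34>0 .
\]
For $z_i\ge2R$ we have instead
\[
\Phi_z(z_i)\le K(z_i,z_i)\big(kK_1(z_i,2R)-K_1(z_i,z_i)\big)\le K(z_i,z_i)\big(CRz_i^{-3}-cz_i^{-2}\big),
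\]
which is negative for $z_i\ge C_1R$. The constants $c_1,C_1$ do not depend on $\gamma$ or $R$. So the trajectory stays in a compact subset of $(0,\infty)^k$, and every critical point there has $z/R\in[c_1,C_1]^k$.

{\bf The limit point.} The restriction of $f_0$ to $\cZ$ is real analytic on $(0,\infty)^k$, because tanh is bounded and holomorphic in a double sector around the real axis. A gradient trajectory of a real analytic function that stays in a compact set converges to a critical point \cite{L84}. Call the limit $z$, so that $\Phi_z(z_i)=0$ for all $i$. The coordinates solve the same scalar differential equation, so they are distinct at all finite times. If $z_i=z_j$ with $i\ne j$, then $\Phi_z'(z_i)\le0$, since otherwise the gap between these coordinates would eventually increase.

Take any sequence of such limit points with $R\to\infty$ and $z/R\to s$. By \eqref{eq:limit}, $\Psi_s(s_i)=0$ for all $i$. If $s_i=s_j$ with $i\ne j$, then $\Psi_s'(s_i)\le0$: either $z_i=z_j$ infinitely often, or Rolle's theorem gives $\Psi_s'(s_i)=0$. Also $s\in I^k$. For sigmoid this was shown above. For tanh it holds when $\gamma$ is small, by Lemma~\ref{lem:single} and the compactness of $[c_1,C_1]^k$. Lemma~\ref{lem:sort} now shows that $s$ is a permutation of $\rho$. By \eqref{eq:decouple}, $Rf_0\to0$ along the sequence. So for large $R$ every limit point lies in the open set $\cO$.
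\end{proof}

\section{Gradient Descent from Random Initialization}\label{app:random}
The parameters $\gamma$ and $R$ are now fixed.

\subsection{Leaving the saddle}
\begin{lemma}\label{lem:cone}
Let $\cK\subset\cT$ be a compact set of generic vectors. There are $\epsilon_1,\theta_1,T_1>0$ such that, for all $Z\in\cK$, $\|e\|\le\epsilon_1$ and $0<\theta\le\theta_1$, the flow from $W^\circ+\theta(Z+e)$ lies in $\cO$ from time $\mu^{-1}\log(\theta_1/\theta)+T_1$ on.
\end{lemma}
\begin{proof}
The displacement $\Delta=W-W^\circ$ satisfies $\dot\Delta=H\Delta+O(\|\Delta\|^2)$. Let $t_1=\mu^{-1}\log(\theta_1/\theta)$. For small $\theta_1$ and $\|e\|\le1$, Gr\"onwall's inequality gives $\|\Delta(t)\|\le C\theta e^{\mu t}$ on $[0,t_1]$.

First let $e=0$. The trajectory lies in $\cZ$, and variation of constants gives $\Delta(t_1)=\theta_1Z+O(\theta_1^2)$. Fix $\theta_1$ small. Then $W(t_1)$ lies in a compact set $\cK_1\subset\cZ$, independent of $\theta$, of generic points to which Lemma~\ref{lem:flow} applies. Since $\cO$ is open and invariant, there is a time $T_1$ at which the flow maps a neighborhood of $\cK_1$ into $\cO$.

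For general $e$, the distance from the trajectory with $e=0$ grows at logarithmic rate at most $\mu+C\theta e^{\mu t}$. At time $t_1$ it is therefore at most $C\theta_1\|e\|$. For small $\epsilon_1$, the point $W(t_1)$ lies in that neighborhood.
\end{proof}

\subsection{A reference trajectory}
Let $L=\operatorname{span}(e_0,\dots,e_{k-1})$. Let $W^*$ have columns in $L$ and satisfy $\|W^*-W^\flat\|<\zeta$. Then $\fD-f_0$ and its first three derivatives are $O(\zeta)$ everywhere. We call a parameter vector {\em parallel} if all its columns lie in $L$.

Let $U^\perp\in\R^{(d-k)\times k}$ be the part of the initial matrix $U_0$ in $L^\perp$, and let $\beta=\sigma\sqrt{d-k}\le b$. After an orthogonal map of $L^\perp$, we may assume that $U^\perp$ is $(U^{\perp\top}U^\perp)^{1/2}$ followed by zero rows. We have
\[
\E\big\|(U^{\perp\top}U^\perp)^{1/2}-\beta I_k\big\|_F^2\le\beta^{-2}\,\E\big\|U^{\perp\top}U^\perp-\beta^2I_k\big\|_F^2=k(k+1)\sigma^2 .
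\]
Do the same for $V_0$. These maps preserve $\fD$, $f_0$ and $\cB$, and gradient descent on $\fD$ stays in the first $2k$ coordinates. So when studying it we may take $d=2k$ and
\begin{equation}\label{eq:init}
W_0=\ov W_0+\sigma(Z_0+Z_1).
\end{equation}
Here $\ov W_0$ has columns $u_i=v_i=\beta e_{k+i-1}$, the vector $Z_0$ is standard Gaussian on the parallel subspace, and $Z_1$ is independent of $Z_0$ with $\E\|Z_1\|^2\le2k(k+1)$.

Let $\ov W_t$ be gradient descent on $\fD$ from $\ov W_0$. Put $H_t=-\nabla^2\fD(\ov W_t)$ and
\[
P_{t,j}=(\mathrm{Id}+\eta H_{t-1})\cdots(\mathrm{Id}+\eta H_j).
\]

\begin{lemma}\label{lem:ref}
Let $b$ be as in Theorem~\ref{thm:main}. There are a constant $C$ and a bounded function $\chi$ with $\chi(t)\to0$ as $t\to\infty$, such that the following holds for all small $\zeta,\eta$ and all $\beta\in[0,b]$. There are numbers $\Lambda_t$ with $\Lambda_0=1$ and $e^{\eta\mu/2}\le\Lambda_{t+1}/\Lambda_t\le e^{2\eta\mu}$, and a linear map $Y$ into $\cT$ with $\|Y\|\le C$, such that
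\begin{itemize}
\item[(I)] $\|P_{t,j}\|\le C\Lambda_t/\Lambda_j$ for $j\le t$;
\item[(II)] $\|\ov W_t-W^\circ\|+\|\Lambda_t^{-1}P_{t,0}-Y\|\le C\zeta+\chi(\eta t)$;
\item[(III)] the covariance of $YZ_0$ on $\cT$ has all eigenvalues at least $1/C$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Tanh.} At a point of the form $\ov W_0$, the factors $\psi(u_i^\top x)$ and $\psi(v_i^\top y)$ are centered, and are independent of one another and of $A$. It follows that $\ov W_t$ keeps this form, with
\[
\beta_{t+1}=\beta_t-\eta K_1(\beta_t,\beta_t)K(\beta_t,\beta_t).
\]
So $\beta_t$ decreases to $0$ as $\eta t\to\infty$, uniformly in $\beta\le b$ and small $\eta$.

The risk is unchanged when the parallel part of $W$ is negated, so $H_t$ preserves the parallel subspace. By the same independence, its quadratic form at a parallel direction $(a_i,a_i')_{i\in[k]}$ is
\[
2\big(\E\psi'(\beta_tg)\big)^2\sum_ia_i^\top Ma_i'-K(\beta_t,\beta_t)\,\E\big[(\psi'^2+\psi\psi'')(\beta_tg)\big]\sum_i\big(\|a_i\|^2+\|a_i'\|^2\big),
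\]
where $M=\E[Axy^\top]=\mu e_0e_0^\top+O(\zeta)$. Let $\cT'$ consist of the directions in which every $(a_i,a_i')$ is a multiple of the top singular pair of $M$. Its projection $\Pi'$ is within $O(\zeta)$ of $\Pi$, and every $H_t$ acts on $\cT'$ as a scalar $\mu_t$.

Once $\eta t$ exceeds a constant, $\|H_t-H\|\le\mu/10$. Then $|\mu_t-\mu|\le\mu/10$, and the eigenvalues of $H_t$ on the complement of $\cT'$ are at most $\mu/10$. Let $\Lambda_{t+1}/\Lambda_t$ be $1+\eta\mu$ before that time and $1+\eta\mu_t$ after it. Then (I) holds, and $\Lambda_t^{-1}P_{t,0}$ converges to $q\Pi'$, exponentially in $\eta t$, for a scalar $q\in[1/C,C]$. Take $Y=q\Pi$.

{\bf Sigmoid.} Let $\mathcal S$ be the subspace fixed by simultaneous permutations of the $k$ pairs and of the coordinates $k,\dots,2k-1$. It is invariant under gradient descent and contains $\ov W_0$ and $W^\circ$. By Lemma~\ref{lem:saddle}, $f_0|_{\mathcal S}$ is strongly convex near $W^\circ$. For small $\zeta$ so is $\fD|_{\mathcal S}$, and it has a unique minimizer $W'=W^\circ+O(\zeta)$ there. For small $b,\zeta,\eta$, the iterates $\ov W_t$ follow the flow from the origin for a constant time, until they are close to $W^\circ$. After that they contract to $W'$. Hence $\|\ov W_t-W'\|\le Ce^{-c\eta t}$.

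By uniqueness and the reflection symmetry in $L^\perp$, the point $W'$ is parallel. As it lies in $\mathcal S$, its $k$ pairs are equal. So \eqref{eq:split} applies to $H'=-\nabla^2\fD(W')$, with $S$ and $\Gamma$ changed by $O(\zeta)$. The top eigenvalue of $S$ stays simple. Thus the top eigenvalue $\mu'=\mu+O(\zeta)$ of $H'$ has multiplicity exactly $k-1$ and a constant gap below it, and its projection is $\Pi'=\Pi+O(\zeta)$.

Let $\Lambda_t=(1+\eta\mu')^t$. Since $\|H_t-H'\|\le Ce^{-c\eta t}$, (I) holds. Put $B=(\mathrm{Id}+\eta H')/(1+\eta\mu')$ and $Y_{t,j}=\Lambda_j\Lambda_t^{-1}P_{t,j}$. Telescoping the product gives
\[
Y_{t,j}=B^{t-j}+O(e^{-c\eta j})=\Pi'+O\big(e^{-c\eta(t-j)}+e^{-c\eta j}\big).
\]
Since $Y_{t,0}=Y_{t,j}Y_{j,0}$, this shows that $Y_{t,0}$ converges, exponentially in $\eta t$, to a map $Y_{\infty,0}=\Pi'Y_{\infty,0}$. Then $Y=\Pi Y_{\infty,0}$ satisfies (II).

For (III), write $Y=\Pi Y_{\infty,j}Y_{j,0}$, where $\eta j$ is a constant so large that $\|\Pi Y_{\infty,j}-\Pi\|\le1/2$. For a unit vector $w\in\cT$, the parallel part of $Y_{\infty,j}^\top w$ then has norm at least $1/2$. When $\beta=0$, the map $Y_{j,0}$ preserves the parallel subspace and its complement, and its inverse has norm at most $C$. For $\beta\le b$ it differs from this map by $O(b)$. So for small $b$, the parallel part of $Y^\top w$ has norm at least $c$, which is (III).
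\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We take the open set to consist of the invertible pairs within distance $\zeta$ of $W^\flat$, with $\zeta$ chosen below. First let $W_t$ be gradient descent on $\fD$.

{\bf The exit direction.} Let $Z=Y(Z_0+Z_1)$. By Lemma~\ref{lem:ref}(III) and independence, $Z$ has a density on $\cT$ bounded by $C$. The non-generic vectors of $\cT$ form finitely many hyperplanes. So there are a compact set $\cK\subset\cT$ of generic vectors and a number $M_1\ge1$ such that, with probability at least $1-\delta/2$,
\[
Z\in\cK\qquad\text{and}\qquad\|Z_0+Z_1\|\le M_1 .
\]
Neither $\cK$ nor $M_1$ depends on $\zeta,\eta,\sigma$ or $d$. We work on this event, and take $\epsilon_1,\theta_1,T_1$ from Lemma~\ref{lem:cone}.

Let $\sigma<\theta\le\theta_1/2$, and let $T$ be the first step with $\theta':=\sigma\Lambda_T\ge\theta$. For small $\eta$ we have $\theta'\le2\theta$. The difference $\Delta_t=W_t-\ov W_t$ satisfies $\Delta_{t+1}=(\mathrm{Id}+\eta H_t)\Delta_t+O(\eta\|\Delta_t\|^2)$. By Lemma~\ref{lem:ref}(I),
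\[
\|\Delta_t-P_{t,0}\Delta_0\|\le C\eta\sum_{j<t}\frac{\Lambda_t}{\Lambda_j}\|\Delta_j\|^2 .
\]
Also $\eta\sum_{j<t}\Lambda_j\le C\Lambda_t$. If $M_1\theta$ is small, induction on $t\le T$ therefore gives
\[
\|\Delta_t\|\le CM_1\sigma\Lambda_t,\qquad\|\Delta_t-P_{t,0}\Delta_0\|\le C(M_1\sigma\Lambda_t)^2 .
\]
Together with \eqref{eq:init} and Lemma~\ref{lem:ref}(II), this yields
\[
W_T=W^\circ+\theta'(Z+e),\qquad\|e\|\le CM_1^2\theta+(M_1+1/\theta)\big(C\zeta+\chi(\eta T)\big).
\]
Fix $\theta$ so that the first term is at most $\epsilon_1/2$. Since $\eta T\ge(2\mu)^{-1}\log(\theta/\sigma)$, the second term is at most $\epsilon_1/2$ once $\zeta$ and $\sigma$ are below a constant.

{\bf Reaching the trap.} By Lemma~\ref{lem:cone}, the flow from $W_T$ enters $\cO$ within the constant time $\mu^{-1}\log(\theta_1/\theta)+T_1$. Over this time, gradient descent on $\fD$ stays within $O(\zeta+\eta)$ of the flow. So there is a step $T'$ with $\eta T'\le C\log(1/\sigma)$ at which $W_{T'}$ is within $O(\zeta+\eta)$ of $\cO$. This conclusion also holds in the original $d$ coordinates.

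Up to step $T'$ the iterates stay in a ball of constant radius. Enlarge it to contain the unit neighborhoods of these iterates and of $\cB$. Apply Lemma~\ref{lem:conc}(II) to this ball, with failure probability $\delta/2$ and accuracy $\epsilon=\sigma^{C_2}$. By the discrete Gr\"onwall inequality, gradient descent on $f_\Omega$ from the same $W_0$ stays within $C\epsilon e^{C\eta T'}\le\sigma$ of $W_t$ up to step $T'$, if $C_2$ is large. This requires $N\ge(d/\sigma)^C$. So for either objective $f\in\{f_\Omega,\fD\}$, the iterate at step $T'$ is within $O(\zeta+\eta+\sigma)$ of $\cO$.

{\bf Staying in the trap.} The function $f_0$ is Lipschitz, is below $\tau$ on $\cO$, and is at least $3\tau$ on $\partial\cB$. Hence, for small $\zeta,\eta,\sigma$, the iterate at step $T'$ lies in $\cB$ and has $f<2\tau$, while $f>2\tau$ on $\partial\cB$. The gradient and Hessian of $f$ are bounded by a constant on the ball. So for small $\eta$, the value of $f$ on the whole segment traced by a gradient step from a point of $\cB$ is at most its value at that point. No step can cross $\partial\cB$, and all later iterates lie in $\cB$.

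By Lemma~\ref{lem:trap}, $f_0\ge2c$ on $\cB$ for a constant $c>0$ that depends only on $k$ and $\phi$. For small $\zeta$ we get $\fD\ge c$ on $\cB$, which completes the proof. \qed

\end{document}
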